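\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\def\G{\Gamma}
\def\La{\Lambda}
\def\la{\lambda}
\def\ve{\varepsilon}
\def\E{{\bf E}\,}
\def\Pr{{\bf P}}
\def\Tr{{\rm Tr}\,}
\def\Re{{\rm Re}\,}
\def\Im{{\rm Im}\,}
\def\CE{{\cal E}}
\def\CG{{\cal G}}

\begin{document}

\title{On Two Speeds of Large Deviations for the Poles of Ihara Zeta Function of Large Random Graphs\footnote{{\bf MSC:} 05C35, 05C50, 05C80, 60B20, 60F10}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the poles of the Ihara zeta function $Z(v/\sqrt\rho)$ of the Erd\H os--R\'enyi graph with $n$ vertices and edge probability $\rho/n$, when $\rho\to\infty$ and $\log\rho=o(\log n/\log\log n)$. We prove that a small fixed neighbourhood of a point $v$, $0<|v|<1$, contains a pole with probability $n^{-\Theta(\rho)}$ if $v$ is real or purely imaginary, and with probability $n^{-\Theta(\rho\log^3\rho)}$ otherwise. In the first case we find the exact exponent. The second case rests on an extremal theorem: for fixed $\theta\notin\frac\pi2{\mathbb Z}$, the least number of edges of a simple graph with a non-backtracking eigenvalue $(1+o(1))\La e^{i\theta}$ is of order $\La^2\log^3\La$ as $\La\to\infty$.
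\end{abstract}

\section{Ihara zeta function of graphs and its exceptional poles}

The Ihara zeta function (IZF) of a finite simple graph $\G=(V,E)$ is the Euler product
$$
Z_\G(u)=\prod_{[C]}\big(1-u^{\nu(C)}\big)^{-1}
\eqno(1.1)
$$
over primitive closed walks with no backtracking and no tail, taken up to cyclic shifts; $\nu(C)$ is the length of $C$. The product converges near $u=0$ and extends to a rational function by the formula of Ihara and Bass \cite{I,Ba},
$$
Z_\G(u)^{-1}=(1-u^2)^{\chi(\G)}\det M_\G(u),\qquad M_\G(u)=I-uA+u^2(D-I).
\eqno(1.2)
$$
Here $A$ is the adjacency matrix, $D={\rm diag}(d_i)$ is the matrix of degrees and $\chi(\G)=|E|-|V|$. The poles with $|u|<1$ are thus the points where $M_\G(u)$ is singular. Their reciprocals $\la=1/u$ are the eigenvalues of the non-backtracking matrix of $\G$ outside the unit circle.

Let $\G^{(n,\rho)}$ be the random graph on $n$ vertices whose edges are present independently with probability $p=\rho/n$. Khorunzhiy \cite{K1} used the scaling $u=v/\sqrt\rho$ and showed that, for real $v$ and $1\ll\rho=n^{o(1)}$, the eigenvalues of $M_\G(v/\sqrt\rho)$ follow a shifted semicircle law. He conjectured a weak graph theory Riemann Hypothesis, namely that the disc $|v|<1$ is asymptotically free of poles. He also suggested that graphs with poles unusually close to the origin form a small proportion of all graphs. We ask how small this proportion is, and how it depends on the position of the pole.

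The typical picture is now known. There is one pole near $u=1/\rho$, and with high probability no other pole satisfies $|v|\le r<1$. This is due to Bordenave, Lelarge and Massouli\'e \cite{BLM} for fixed $\rho$; see \cite{SM} for slowly growing $\rho$, \cite{CZ,K2} for $\rho\gg\log n$, and \cite{Mc} for a complementary bound of Alon--Boppana type. We call any further pole in the disc {\it exceptional}. Its probability is shown in \cite{K2} to be summable in $n$ when $\rho\gg\log n$. For the related non-backtracking matrix with centred weights, Benaych-Georges, Bordenave and Knowles \cite{BBK} bound the probability of an outlier by $Cn^{3-c\sqrt\rho\log(1/r)}$.

Since the work of Friedman on random regular graphs \cite{F}, continued in \cite{FK}, one expects exceptional poles to come from small subgraphs $F$, called tangles, which appear with probability about $n^{-\chi(F)}$. This leads to a deterministic question: how small can a graph with a prescribed pole be? Put $\La=|\la|$. Complete and complete bipartite graphs with $O(\La^2)$ edges give real and purely imaginary $\la$. The inequality $\La^2\le\max_i d_i-1$ of Kotani and Sunada \cite{KS} for non-real $\la$ gives a lower bound of the same order. We know of no stronger bound in the literature.

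In Section 2 we prove that every fixed direction off the two coordinate axes requires $\La^2\log^3\La$ edges, up to a constant factor, and we construct graphs of this size. The reason is roughly as follows. A non-real $\la$ needs vertices of degree at least $\La^2$. In a graph with not many more than $\La^2$ edges, these lie in a nearly bipartite part, which by itself makes $\la^2$ real. The bipartite structure can be broken only at degrees close to $\La$. The null vector must therefore cross about $\log\La$ dyadic scales of degrees, and doing so without decay costs about $(\La\log\La)^2$ edges per scale.

In Section 3 we transfer this result to $\G^{(n,\rho)}$ in the limit
$$
n,\rho\to\infty,\qquad \log\rho=o\Big(\frac{\log n}{\log\log n}\Big).
\eqno(1.3)
$$
This range is slightly narrower than that of \cite{K1}, and $\rho$ may grow arbitrarily slowly. Exceptional poles then have two speeds of large deviations: $\rho\log n$ on the axes and $\rho\log^3\!\rho\,\log n$ off them. In Section 4 we return to the Riemann Hypothesis.

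\section{Smallest graphs with a prescribed pole}

Fix $v\ne0$ and $\ve>0$. We say that $\G$ has {\it a pole near $v$} if $Z_\G(w/\sqrt\rho)$ has a pole with $|w-v|<\ve$. For $v$ off the axes, that is for $v^2\notin{\mathbb R}$, put
$$
\omega(v)=\log\frac{2|v|}{|\Re v|},\qquad J(v)=\frac1{|v|^2\,\omega(v)^2}.
\eqno(2.1)
$$
The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on fixed parameters such as $v$ and $\ve$.

\vskip0.3cm
{\bf Theorem 1.} {\it Let $v^2\notin{\mathbb R}$, let $\ve>0$ be small enough in terms of $v$, and let $\rho$ be large enough in terms of $v$ and $\ve$. Then every connected simple graph with a pole near $v$ satisfies
$$
|E|-|V|\ge c\,J(v)\,\rho\log^3\rho,
$$
and there is such a graph with $|E|\le C\,J(v)\,\rho\log^3\rho$.}

\vskip0.3cm
We prove both bounds in a form stable under perturbations, as needed in Section 3. Write $L=\log\La$ and $Q=D-I$. For sets of vertices $X,Y$, the Hilbert--Schmidt norm and the Schur test give two bounds on the corresponding block of $A$:
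$$
\|A_{XY}\|^2\le|X|\,|Y|,\qquad \|A_{XY}\|^2\le\max_{i\in X}d_i\cdot\max_{j\in Y}d_j.
\eqno(2.2)
$$
The first lemma provides a slowly varying cut-off, as in the IMS localization of Schr\"odinger operators. The role of the distance is played by $|\log(d_i/\La)|$.

\vskip0.3cm
{\bf Lemma 1.} {\it Let $\La$ be large and $\La^2\le m\le6\La^2L^3$. On any simple graph with at most $m$ edges there is a function $\psi:V\to[0,1]$ such that $\psi_i=1$ if $\La^{2/3}\le d_i\le\La^{4/3}$, $\psi_i=0$ if $d_i\le\La^{1/3}$ or $d_i\ge\La^{5/3}$, and the matrices $K_k=\big(A_{ij}|\psi_i-\psi_j|^k\big)$ satisfy}
$$
\|K_k\|\le C\sqrt m\;L^{-k-1/2},\qquad k=1,2,3.
\eqno(2.3)
$$

{\it Proof.} Put $R=\sqrt{m/L}=\La^{1+o(1)}$. For $a\in{\mathbb Z}$, let $U_a=\{i:2^aR\le d_i<2^{a+1}R\}$ and $w_a=R^{-2}\sum_{i\in U_a}d_i$. Then $\sum_aw_a\le2L$ and $|U_a|\le2^{-a}Rw_a$. The first bound of (2.2) for $a+b\ge0$ and the second one for $a+b<0$ give
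$$
\|A_{U_aU_b}\|\le2R\,\max\{1,\sqrt{w_aw_b}\}\;2^{-|a+b|/2}.
\eqno(2.4)
$$
There are at least $L/4$ integers $s$ between $0.4\log_2\La$ and $0.6\log_2\La$. The numbers $\sum_aw_a2^{-||a|-s|/4}$ add up over $s$ to at most $CL$. Hence they are bounded by an absolute constant on a set $S$ of at least $L/8$ of these integers. Define
$$
\psi_i=\frac{|\{s\in S:\ s\ge|a|\}|}{|S|}\quad\hbox{for } i\in U_a,
$$
and $\psi_i=0$ at isolated vertices. This function equals $0$ and $1$ where required.

Suppose that $\psi$ takes different values on $U_a$ and $U_b$. Since $||a|-|b||\le|a+b|$, the difference is at most $8|a+b|/L$. Moreover, some $s\in S$ lies between $|a|$ and $|b|$, so that $w_aw_b\le C2^{|a+b|/4}$. By (2.4), the $(a,b)$ block of $K_k$ has norm at most
$$
CRL^{-k}\,|a+b|^k\,2^{-3|a+b|/8}.
$$
The Schur test for the matrix of these norms gives (2.3). $\Box$

\vskip0.3cm
{\bf Lemma 2.} {\it Consider a sequence of simple graphs $F$ of minimal degree at least two, unit vectors $x$, and numbers $\la$ with $\La=|\la|\to\infty$ and $\la/\La\to e^{i\theta}$.

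{\rm(a)} If $\sin2\theta\ne0$ and $\|M_F(1/\la)x\|=O(L^{-4})$, then
$$
\liminf\frac{\chi(F)}{\La^2L^3}\ge\frac c{\omega(e^{i\theta})^2}.
$$

{\rm(b)} If $\|M_F(1/\la)x\|\to0$, then $\liminf\chi(F)/\La^2\ge1/2$. If in addition $e^{i\theta}\ne1$, then $\liminf\chi(F)/\La^2\ge1$.}

\vskip0.2cm
{\it Proof.} Write $\chi=\chi(F)$. Passing to a subsequence, we may assume that $\chi\le\La^2L^3$ in (a) and $\chi\le\La^2$ in (b). Any $k$ vertices of $F$ meet at least $k$ edges, so
$$
\chi(F')\le\chi\quad\hbox{for every subgraph } F'\subset F.
\eqno(2.5)
$$
Delete the edges that join two vertices of degree two. This changes $M_F(1/\la)$ by $O(1/\La)$ in norm, so the assumption on $x$ is preserved. Since $\sum_i(d_i-2)=2\chi$, at most $6\chi$ edges remain. From now on, $A$ and $d_i$ refer to the remaining graph. We take $\psi$ from Lemma 1 with $m=\max\{6\chi,\La^2\}$ and put
$$
T=\la M(1/\la)=\la-A+\la^{-1}Q.
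$$
Let $V_+=\{d_i>\La\}$ and $V_-=\{d_i\le\La\}$. The function $1-\psi$ is supported on the subsets $V'_+=\{d_i>\La^{4/3}\}$ and $V'_-=\{d_i<\La^{2/3}\}$. By (2.2),
$$
\|A_{V'_+V_+}\|\le2m\La^{-7/6}=\La^{5/6+o(1)},\qquad\|A_{V'_-V_-}\|\le\La^{5/6}.
\eqno(2.6)
$$

(a) Put $\delta=|\cos\theta|$, $\beta=2\log(1/\delta)$, $g(t)=t^4e^{\beta(t-1)}$ and $\phi_i=g(\psi_i)$. Split the mass of $x$ as $1=h+l+\mu$, where
$$
h=\sum_{i\in V_+}(1-\phi_i)|x_i|^2,\qquad l=\sum_{j\in V_-}(1-\phi_j)|x_j|^2,\qquad\mu=\sum_i\phi_i|x_i|^2.
$$
As in \cite{KS}, the imaginary part of $\langle x,Tx\rangle$ gives $\langle x,Qx\rangle=\La^2(1+O(L^{-4}))$. The vertices of degree below $\La^{5/3}$ contribute $O(\La^{5/3})$ to this sum. The others have $\phi_i=0$ and $d_i\le m$. Consequently
$$
h\ge L^{-3}/7.
\eqno(2.7)
$$

Let $\sum'$ denote the sum over adjacent pairs $i\in V_+$, $j\in V_-$. We pair $Tx$ with the restriction of $(1-\phi)x$ to $V_+$, and then with its restriction to $V_-$. Using (2.6) and $\La^2/\la=\bar\la$, and conjugating the second relation, we get
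$$
{\sum}'(1-\phi_i)\bar x_ix_j=\la h+\bar\la+O(\La L^{-4}),\qquad
{\sum}'(1-\phi_j)\bar x_ix_j=\bar\la l+O(\La L^{-4}).
$$
The difference of these relations is
$$
\Phi:={\sum}'(\phi_j-\phi_i)\bar x_ix_j=2h\,\Re\la+\mu\bar\la+O(\La L^{-4}).
$$
The real parts of the two main terms have the same sign, so their sum has modulus at least $\max\{2h|\Re\la|,\mu\La\}$. The error is negligible by (2.7). Thus, for large $\La$,
$$
|\Phi|\ge\La(\mu+\delta h)/2.
\eqno(2.8)
$$

We now bound $\Phi$ from above. For $a,b\in[0,1]$ we have
$$
g'(b)\le(4+\beta)\sqrt{g(b)}\,e^{\beta(b-1)/2},\qquad g''(b)=O\big(\sqrt{g(b)}\big),\qquad e^{\beta(a-1)}\le16g(a)+\delta;
$$
for the last inequality, consider $a\ge1/2$ and $a\le1/2$ separately. Also $e^{\beta(b-1)/2}\le e^{\beta(a-1)/2}+\beta|a-b|$. Taylor's formula at $b$ therefore gives
$$
|g(a)-g(b)|\le(4+\beta)|a-b|\sqrt{(16g(a)+\delta)\,g(b)}+O\big(|a-b|^2\sqrt{g(b)}+|a-b|^3\big).
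$$
Apply this with $a=\psi_i$, $b=\psi_j$. Since the mass of $x$ on $V_+$ is at most $h+\mu$,
$$
|\Phi|\le(4+\beta)\|K_1\|\sqrt{(17\mu+\delta h)\mu}+O\Big(\|K_2\|(h+\mu)+\|K_3\|\sqrt{h+\mu}\Big).
$$
By (2.3), $\|K_2\|=O(\La/L)$ and $\|K_3\|=O(\La/L^2)$. In view of (2.7), the last term is $O(\La L^{-1/2})(\mu+\delta h)$. Comparison with (2.8) yields
$$
\La\le C(4+\beta)\|K_1\|\le C\,\omega(e^{i\theta})\sqrt m\,L^{-3/2}.
$$
In particular $m>\La^2$, so $m=6\chi$, and (a) follows.

\vskip0.1cm
(b) Now $m\le6\La^2$, so the commutator of $A$ with $\psi$ has norm at most $\|K_1\|=o(\La)$. Hence both $y=\psi x$ and $y=(1-\psi)x$ satisfy $\|Ty\|=o(\La)$. Along a subsequence, one of them has norm at least $1/2$.

Suppose it is $\psi x$. This vector is supported on $U=\{\La^{1/3}<d_i<\La^{5/3}\}$, where $\la^{-1}Q=o(\La)$. So $\la$ is within $o(\La)$ of an eigenvalue of the symmetric matrix $A_{UU}$. By (2.5),
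$$
\Tr A_{UU}^2\le2\chi+2|U|=2\chi+o(\La^2),
$$
whence $\La^2\le2\chi+o(\La^2)$. If $e^{i\theta}\ne1$, this eigenvalue is negative. The Perron eigenvalue is at least as large in modulus, and we get $\La^2\le\chi+o(\La^2)$.

Suppose it is $(1-\psi)x$. Let $y_\pm$ be its restrictions to $V'_\pm$, and let $X=A_{V'_+V'_-}$, so that $\|X\|\le\sqrt m=O(\La)$. By (2.6),
$$
\la y_--X^Ty_+=o(\La),\qquad(\la+\la^{-1}Q)y_+-Xy_-=o(\La).
$$
It follows that $\|y_+\|\ge c$ and $(\la^2+Q-XX^T)y_+=o(\La^2)$. Only $O(\La^{4/3})$ vertices lie outside $V'_-$, so the diagonal of $XX^T-Q$ is $o(\La^2)$. The off-diagonal part is the sum over $j\in V'_-$ of the adjacency matrices of the complete graphs on the $k_j$ neighbours of $j$ in $V'_+$. By (2.5), its norm is at most
$$
\sum_{j:\,k_j\ge1}(k_j-1)\le\chi+|V'_+|.
$$
Again $\La^2\le\chi+o(\La^2)$. $\Box$

\vskip0.3cm
{\bf Lemma 3.} {\it Let $v^2\notin{\mathbb R}$ and $\ve>0$. There are $\ve'\in(0,\ve)$ and, for large $\rho$, simple graphs $F$ with no isolated vertices and at most $CJ(v)\rho\log^3\rho$ edges such that $\det M_F(w/\sqrt\rho)$ vanishes at a point $w=v+o(1)$, and}
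$$
\|M_F(w/\sqrt\rho)^{-1}\|=O(\log\rho)\quad\hbox{\it for } |w-v|=\ve'.
\eqno(2.9)
$$

{\it Proof.} Write $\sqrt\rho/v=\La e^{i\theta}$ and assume first that $0<\theta<\pi/2$. Let $z_0=x_0+iy_0=\kappa e^{i\theta}$, $\kappa>0$, be determined by $\sinh2y_0=\tan\theta$. Then $x_0=y_0/\sinh2y_0<1/2$. Put $\beta=x_0+\pi/4$. We have $1<\tan\beta<4$ and
$$
\tan(\beta-z_0)=\frac{1-i\sinh2y_0}{\cosh2y_0}=e^{-i\theta}=\frac\kappa{z_0}.
\eqno(2.10)
$$
Moreover,
$$
\kappa=\frac1{2\sin\theta}\log\frac{1+\sin\theta}{\cos\theta}\ge\frac12\max\Big\{1,\log\frac1{\cos\theta}\Big\}\ge\frac{\omega(v)}4.
$$

{\it The graph.} Set
$$
N=\lceil\log_4(2\La)\rceil,\qquad s=\Big\lceil\frac{2N}\kappa\Big\rceil,\qquad t=\Big\lceil\frac{N^2\La^2}{\kappa^2s4^N}\Big\rceil,\qquad b=\sqrt{st4^N}=(1+o(1))\frac{N\La}\kappa.
$$
The vertices of $F$ form layers $U_0,\dots,U_{2N}$ with $|U_{2j}|=s4^j$ and $|U_{2j+1}|=t4^{N-j}$. There are three kinds of edges.
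\begin{itemize}
\item[--] For $0\le j<N$, the layer $U_{2j}$ is completely joined to $U_{2j+1}$. This uses $b^2$ edges.
\item[--] For $0\le j<N$, the layers $U_{2j+1}$ and $U_{2j+2}$ are cut into halves, and corresponding halves are completely joined. This uses $2b^2$ edges.
\item[--] The last layer carries any regular graph of degree $\lfloor b\tan\beta\rfloor$. Such a graph exists because $|U_{2N}|$ is even and at least $4N\La/\kappa$. It has $O(b^2)$ edges.
\end{itemize}
The total is $(3+o(1))N^3\La^2/\kappa^2\le CJ(v)\rho\log^3\rho$. The degree equals $b^2/s$ on $U_0$ and $3\cdot4^{-j}b^2/s$ on $U_{2j}$, $0<j<N$. It equals $3s4^j=O(b)$ on $U_{2j+1}$, and it is $O(b)$ on $U_{2N}$.

Put $\la=\sqrt\rho/w$ and $z=N\la/b=(1+o(1))z_0v/w$. The estimates below are uniform for $z$ in a compact set disjoint from the axes. The matrix $T=\la-A+\la^{-1}Q$ preserves both the space of vectors constant on layers and its orthogonal complement.

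{\it Vectors constant on layers.} In the basis of normalized indicators of layers, $T/b$ is tridiagonal with off-diagonal entries $-1$. Its diagonal entries are, up to errors $O(N/b)$,
$$
\gamma_0=\frac zN+\frac N{sz},\qquad\gamma_{2j}=\frac zN+\frac{3N}{4^jsz}\quad(0<j<N),\qquad\gamma_{2j+1}=\frac zN,
$$
and the last one is $\gamma_{2N}=-\tan\beta+o(1)$. Denote its leading principal minors of orders $2j$ and $2j+1$ by $(-1)^j\xi_j$ and $(-1)^j\eta_j$. Then $\xi_0=1$, $\eta_{-1}=0$ and
$$
\eta_j-\eta_{j-1}=\gamma_{2j}\xi_j,\qquad\xi_{j+1}-\xi_j=-\gamma_{2j+1}\eta_j.
\eqno(2.11)
$$
Since $\sum_k|\gamma_k|=O(1)$, all these minors are bounded. For $j\le\sqrt N$ we get $\xi_j=1+o(1)$. As $N/s\to\kappa/2$, it follows that $\eta_{\lfloor\sqrt N\rfloor}=\kappa/z+o(1)$. For $\sqrt N<j<N$, relations (2.11) are an Euler scheme of step $1/N$ for the system $\xi'=-z\eta$, $\eta'=z\xi$, with total error $o(1)$. Hence
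$$
\xi_N\to\cos z-\frac\kappa z\sin z,\qquad\eta_{N-1}\to\sin z+\frac\kappa z\cos z.
$$
The last step of (2.11) shows that the full determinant, up to sign, satisfies
$$
\eta_N\to f(z)=\frac1{\cos\beta}\Big(\frac\kappa z\cos(\beta-z)-\sin(\beta-z)\Big).
$$
The function $f$ is not identically zero, and $f(z_0)=0$ by (2.10). Hurwitz's theorem gives a zero of $\det M_F$ at $w=v+o(1)$.

Each entry of the inverse of the tridiagonal matrix is the product of a leading and a trailing principal minor, divided by the determinant. The trailing minors are bounded for the same reason as the leading ones. Away from the zeros of $f$, we thus have $\|T^{-1}\|=O(N/b)=O(1/\La)$ on this subspace.

{\it Vectors with zero sum on each layer.} Here the edges of the first kind act as zero, so $T$ splits over $U_0$ and the pairs $U_{2j-1}\cup U_{2j}$. On the last pair $Q=o(\La^2)$, so $|\Im\langle y,Ty\rangle|\ge\frac12|\Im\la|\,\|y\|^2$. The rest splits further into scalars $\la+q/\la$ and blocks
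$$
\begin{pmatrix}\la+q/\la&-b\\-b&\la+q'/\la\end{pmatrix},
$$
where $q,q'$ are the values of $Q$ on the layers concerned. The scalars have modulus at least $|\Im\la^2|/|\la|$. In each block the entries are $O(b)$ and $qq'=O(b^2)$, so the determinant has imaginary part $\Im\la^2+O(N^2)$. Therefore $\|T^{-1}\|=O(b/\La^2)=O(N/\La)$ on this subspace.

Since $M_F^{-1}=\la T^{-1}$, we obtain (2.9) for both $M_F(w/\sqrt\rho)$ and $M_F(-w/\sqrt\rho)$, once $\ve'$ is chosen so that the circle avoids the axes and the zeros of $f(\pm z_0v/w)$. The other quadrants are reached by complex conjugation and by the bipartite double cover of $F$, whose matrix is unitarily equivalent to $M_F(u)\oplus M_F(-u)$. $\Box$

\vskip0.3cm
{\it Proof of Theorem 1.} For the upper bound, take the component of the graph of Lemma 3 that carries the pole.

For the lower bound, let $\ve$ be so small that the disc $|w-v|\le\ve$ avoids the axes and $J(w)\ge J(v)/2$ on it. Consider any sequence of connected graphs with poles $w/\sqrt\rho$, where $w$ is in this disc and $\rho\to\infty$. Removing a vertex of degree one changes neither $Z$ nor $\chi$, so we may assume that all degrees are at least two. Along any subsequence on which $w$ converges, Lemma 2(a) applies with $\la=\sqrt\rho/w$ and $L=(\frac12+o(1))\log\rho$. This gives the bound. $\Box$

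\section{Exceptional poles of IZF of random graphs}

Let $P^{(n,\rho)}(v,\ve)$ be the probability that $\G^{(n,\rho)}$ has a pole near $v$.

\vskip0.3cm
{\bf Theorem 2.} {\it Fix $v$ with $0<|v|<1$, and fix $\ve>0$ small enough in terms of $v$. The following holds in the limit (1.3).

{\rm(i)} If $v^2\notin{\mathbb R}$, then for large $n$
$$
c\,J(v)\le\frac{-\log P^{(n,\rho)}(v,\ve)}{\rho\,\log^3\!\rho\,\log n}\le C\,J(v).
\eqno(3.1)
$$

{\rm(ii)} If $v^2\in{\mathbb R}$, then
$$
\lim\frac{-\log P^{(n,\rho)}(v,\ve)}{\rho\log n}=
\begin{cases}
\frac12(|v|+\ve)^{-2},&\text{if $v>0$},\\
(|v|+\ve)^{-2},&\text{if $v<0$ or $v\in i{\mathbb R}$}.
\end{cases}
\eqno(3.2)
$$

{\rm(iii)} For fixed $0<r<1$, the number of poles in the disc $|u|\le r/\sqrt\rho$, counted with multiplicity, differs from one with probability $n^{-(1+o(1))\rho/(2r^2)}$.}

\vskip0.3cm
We first show that exceptional poles are determined by a small subgraph, outside an event that is negligible even at the speed (3.1). By (1.3), we can choose integers $\ell$ with
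$$
\ell/\log\log n\to\infty,\qquad(\rho\log n)^\ell=n^{o(1)}.
\eqno(3.3)
$$
Let $e(U)$ be the number of edges of the subgraph $\G[U]$ induced on $U$ by $\G=\G^{(n,\rho)}$. We call $U$ {\it closed} if
$$
e(U\cup X)-e(U)\le(1+1/\ell)|X|\quad\hbox{for all } X\subset V\setminus U \hbox{ with } |X|\le n^{0.9}.
\eqno(3.4)
$$

\vskip0.2cm
{\bf Lemma 4.} {\it Fix $0<r<1$. In the limit (1.3), there is an event $\Omega$ of probability at least $1-e^{-\rho\log^5n}$ on which the following holds. If $U$ is closed, $|U|\le n^{1/2}$ and $F=\G[U]$, then the poles of $Z_\G$ in the disc $|u|\le r/\sqrt\rho$ coincide, with multiplicities, with the zeros of
$$
\det\big(\hat M_F(u)+\CE(u)\big),\qquad\hat M_F(u)=M_F(u)\oplus(1-u^2)(1-\rho u),
\eqno(3.5)
$$
where $\CE$ is a holomorphic matrix of size $|U|+1$ with $\|\CE(u)\|\le\log^{-5}n$.}

\vskip0.2cm
{\it Proof.} For any graph on $n$ vertices, let $A_k$ count the non-backtracking walks of length $k$ between pairs of vertices. The relations $A_2=A^2-D$ and $A_{k+1}=AA_k-QA_{k-1}$, $k\ge2$, give $\sum_ku^kA_k=(1-u^2)M(u)^{-1}$. Define real symmetric matrices $W_k$ by
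$$
\tilde M(u)=M(u)+pu(1-u^2){\bf1}{\bf1}^T,\qquad(1-u^2)\tilde M(u)^{-1}=\sum_{k\ge0}u^kW_k.
\eqno(3.6)
$$
Expanding in $p$, we see that $W_k(i,j)$ is a sum over trajectories of $k$ steps from $i$ to $j$. Each step either follows an edge, with weight $1$, or jumps to an arbitrary vertex, with weight $-p$. Two consecutive edge steps may not backtrack. Let $S_k$ be the contribution of the self-avoiding trajectories. It is the sum over self-avoiding paths of the products of the variables $A_{ij}-p$.

\vskip0.1cm
{\it Step 1: typical graphs.} Put $\Delta=\rho\log^6n$. Let $\CG$ be the set of graphs with degrees at most $\Delta$ such that, for $1\le k\le\ell$,
$$
\|S_k\|\le\rho^{k/2}\log^{21}n,\qquad|{\bf1}^TS_k{\bf1}|\le n^{0.6},\qquad\sum_{i,j}|(W_k-S_k)(i,j)|\le n^{0.1}.
\eqno(3.7)
$$
We claim that $\Pr(\CG)\to1$. The degree bound follows from (3.8) below.

For the first inequality we use the trace method for self-avoiding paths of Massouli\'e \cite{Ma}. Let $q=\lfloor\log n/(20\log\log n)\rfloor$. The nonzero terms of $\E\Tr S_k^{2q}$ are closed walks made of $2q$ self-avoiding paths, in which each edge is used at least twice. Number the vertices in the order of appearance, and call the resulting sequence the shape of the walk. The edges that lead to new vertices form a tree. If there are $g$ other edges, the shape contributes at most $n^{1-g}\rho^{qk}$.

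Each path is cut by these $g$ edges into at most $g+1$ pieces. A piece follows the known part of the tree up to some vertex and then makes some number of steps to new vertices. It is encoded by this vertex, this number, and the endpoint of the next non-tree edge or a stop symbol. Each of the three data has at most $2qk+2\le\log^2n$ values. So there are at most $(\log n)^{12q(g+1)}\le n^{0.6(g+1)}$ shapes, and $\E\Tr S_k^{2q}\le2n^{1.6}\rho^{qk}$. As $n^{1/q}\le\log^{21}n$, the first inequality fails with probability at most $2n^{-0.4}$.

The second inequality follows from $\E({\bf1}^TS_k{\bf1})^2\le2n\rho^k$. For the third one, attach to a trajectory the multigraph formed by its distinct edges and by one extra edge for each jump. If this multigraph is a tree, the trajectory is self-avoiding. Otherwise it has at least as many edges as vertices, and all trajectories with the same shape and the same types of steps have expected total absolute weight at most $\rho^k$. There are at most $2^k(k+1)^{k+1}=n^{o(1)}$ such classes. Markov's inequality and a union bound over $k$ prove the claim.

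\vskip0.1cm
{\it Step 2: the event $\Omega$.} The number of vertices at distance $k\ge1$ from a given vertex is dominated by the $k$-th generation $G_k$ of a branching process with offspring ${\rm Bin}(n,p)$. We have $\log\E e^{tG_k}\le f_k$, where $f_0=t$ and $f_{j+1}=\rho(e^{f_j}-1)\le\rho f_je^{f_j}$. For $t=\rho^{1-k}/4$, induction gives $f_j\le2\rho^jt$ for $j\le k$, so $f_k\le\rho/2$. Hence, outside an event of probability at most $e^{-2\rho\log^5n}$,
$$
\hbox{every ball of radius $k\le\ell$ has at most $\rho^k\log^6n$ vertices.}
\eqno(3.8)
$$

Next, $\G$ is determined by $n$ independent coordinates, the $i$-th one being the set of neighbours $j<i$ of $i$. In a product of $n$ probability spaces, the probability of being at Hamming distance at least $t$ from a set $\CG$ is at most $e^{-t^2/n}/\Pr(\CG)$ \cite[Proposition 2.1.1]{T}. Let $\Omega$ be the event that (3.8) holds and that $\G$ is within distance $n^{0.6}$ of some $\G_0\in\CG$. It has the stated probability.

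\vskip0.1cm
{\it Step 3: deleting the edges of $F$.} From now on we work on $\Omega$. The matrices $A_k$, $W_k$ and $\tilde M$ will refer to the graph $\G'$ obtained from $\G$ by deleting the edges inside $U$.

The trajectories of length $k\le\ell$ that start, or end, at a given vertex have total absolute weight at most $(\Delta+\rho)^k=n^{o(1)}$. Cutting a trajectory at a jump, we deduce that
$$
\sum_j|W_k(i,j)|\le n^{o(1)},\qquad|(W_k-A_k)(i,j)|\le n^{-1+o(1)}.
\eqno(3.9)
$$
In the same way, the trajectories through a given edge have total absolute weight at most $n^{o(1)}$, both in $\G'$ and in $\G_0$. These graphs differ in at most $3\Delta n^{0.6}$ edges. Therefore
$$
\sum_{i,j}|(W_k-S_k(\G_0))(i,j)|\le n^{0.7}.
\eqno(3.10)
$$

\vskip0.1cm
{\it Step 4: vectors of small support.} Let $|X|\le n^{0.8}$ and let $Y$ be the $\ell$-neighbourhood of $X$ in $\G'$, so that $|Y|\le n^{0.9}$. By (3.4), any $j$ edges of $\G'[Y]$ have at least $j\ell/(\ell+1)$ endpoints outside $U$. By Hall's theorem, we can take $\ell$ copies of each edge and assign each copy to an endpoint outside $U$, so that each vertex receives at most $\ell+1$ copies. By K\"onig's edge colouring theorem, this assignment splits into $\ell+1$ matchings between edges and vertices. Each edge is missed by exactly one matching. So for any walk of length $k\le\ell$ in $\G'[Y]$, some matching covers all its edges.

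Given a matching, put $P(i,j)=1$ if the edge $\{i,j\}$ is matched to $i$, and $P(i,j)=0$ otherwise. Each row of $P$ has at most one nonzero entry, and the rows of $U$ vanish. Thus $(P^j)^TP^j$ is diagonal, and $\|P^j\|^2\le\rho^j\log^6n$ by (3.8). In a non-backtracking walk, a step of $P^T$ cannot be followed by a step of $P$. A covered walk is therefore counted by one of the matrices $P^j(P^T)^{k-j}$. Summing over $j$ and over the matchings, we get
$$
\|A_ky\|\le(\ell+1)^2\rho^{k/2}\log^6n\,\|y\|\quad\hbox{if $y$ is supported on $X$.}
\eqno(3.11)
$$
For $k\ge1$, each matrix $P^j(P^T)^{k-j}$ vanishes on $U\times U$. Taking $X=U$, we also get
$$
A_k(i,j)=0\quad\hbox{for } i,j\in U,\ 1\le k\le\ell.
\eqno(3.12)
$$

\vskip0.1cm
{\it Step 5: the determinant.} We separate the large and the small coordinates of a test vector, as is common in large deviations of eigenvalues (see e.g. \cite{AB}). Write a unit vector as $y'+y''$, where $y'$ keeps the coordinates of modulus above $n^{-0.4}$. Then $y'$ has at most $n^{0.8}$ nonzero coordinates, and $\|W_ky'\|\le\rho^{k/2}\log^8n$ by (3.9) and (3.11). By (3.10), $|\langle y'',W_ky''\rangle|\le\|S_k(\G_0)\|+n^{-0.1}$. Hence
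$$
\|W_k\|\le\rho^{k/2}\log^{22}n,\qquad k\le\ell.
$$

The coefficients of $u,u^2,u^3$ in $\tilde M(u)$ are $-W_1$, $Q$ and $-p{\bf1}{\bf1}^T$. The $j$-th of them has norm at most $\rho^{j/2}\log^{22}n$. So (3.6) gives, for $|u|\le r/\sqrt\rho$,
$$
\tilde M(u)\sum_{k\le\ell}u^kW_k=(1-u^2)I+O(r^\ell\log^{44}n).
$$
By (3.3), $r^\ell$ decays faster than any power of $\log n$. Thus $\tilde M(u)$ is invertible, and $(1-u^2)\tilde M(u)^{-1}=\sum_{k\le\ell}u^kW_k+O(\log^{-6}n)$.

Let $\Pi$ be the matrix whose columns are the coordinate vectors of $U$ and the vector ${\bf1}/\sqrt n$. We have $\|\Pi^T\Pi-I\|\le n^{-1/4}$. Relations (3.7), (3.9), (3.10) and (3.12) give $\|\Pi^TW_k\Pi\|\le n^{-1/5}$ for $1\le k\le\ell$. Consequently
$$
G(u):=(1-u^2)\Pi^T\tilde M(u)^{-1}\Pi=I+O(\log^{-6}n).
$$
Finally, $M_\G=\tilde M+\Pi\big(\hat M_F-(1-u^2)I\big)\Pi^T$, and therefore
$$
\det M_\G=\det\tilde M\cdot\det\frac G{1-u^2}\cdot\det\big(\hat M_F+(1-u^2)(G^{-1}-I)\big).
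$$
The first two factors do not vanish, and we take $\CE=(1-u^2)(G^{-1}-I)$. $\Box$

\vskip0.3cm
{\it Proof of Theorem 2.} We assume that $\ve<\min\{|v|,1-|v|\}$, and in (i) also that $\ve$ is as in the proof of Theorem 1. For (i) and (ii) we use Lemma 4 with $r=|v|+\ve$.

We start with a first moment bound. Fix an integer $k\ge1$ and a set $U$, possibly empty, with $|U|\le\rho^2$. Consider the event that some $X\subset V\setminus U$ of size $s\le\min\{k\ell,2n^{0.9}\}$ satisfies $e(U\cup X)-e(U)\ge s+k$. Its probability is at most
$$
\sum_s\binom ns\binom{s^2(1+|U|)}{s+k}p^{s+k}\le\sum_s(2e^2\rho^3)^{s+k}\Big(\frac sn\Big)^k\le\Big(\frac{\min\{k,n^{0.9}\}}{n^{1-o(1)}}\Big)^k,
\eqno(3.13)
$$
where $o(1)$ is uniform in $k$ by (3.3).

\vskip0.1cm
{\it Upper bounds on the probabilities.} Let $U$ maximize $e(U)-(1+1/\ell)|U|$ over all sets of size at most $2n^{0.9}$, and let $F=\G[U]$. Then $F$ is empty or has minimal degree at least two, and $|U|\le\ell\chi(F)$. Apply (3.13) to the empty set and sum over the possible values of $\chi(F)$. This gives
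$$
\Pr(\chi(F)\ge k)\le n^{-(1-o(1))k},\qquad1\le k\le\rho^2.
\eqno(3.14)
$$
If $\chi(F)\le\rho^2$, then $|U|\le n^{1/2}$, and $U$ is closed by maximality.

Suppose that $\Omega$ occurs, $\chi(F)\le\rho^2$, and $\G$ has a pole $u=w/\sqrt\rho$ with $|w-v|<\ve$. The last entry of $\hat M_F(u)$ is large. So Lemma 4 provides a unit vector $x$ with $\|M_F(u)x\|\le\log^{-5}n\le L^{-4}$. We apply Lemma 2 along subsequences on which $w$ converges. In case (i) it gives $\chi(F)\ge cJ(v)\rho\log^3\rho$. In case (ii) it shows that $\chi(F)/\rho$ is at least the right-hand side of (3.2), up to $o(1)$. The upper bounds on $P^{(n,\rho)}(v,\ve)$ follow from (3.14), since $\Pr(\Omega^c)$ is negligible at both speeds.

For (iii), fix $\delta>0$, and suppose that $\Omega$ occurs and $\chi(F)\le(1-\delta)\rho/(2r^2)$. By Lemma 2(b), $M_F(u)$ has a uniformly bounded inverse on the disc $|u|\le r/\sqrt\rho$. Then $\hat M_F+t\CE$ is invertible on the boundary circle for $0\le t\le1$. By the argument principle, (3.5) has as many zeros in the disc as $\det\hat M_F$, that is, exactly one. It remains to use (3.14) and let $\delta\to0$.

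\vskip0.1cm
{\it Lower bounds on the probabilities.} Now let $F$ be a given graph with $m=O(\rho\log^3\rho)$ edges on a fixed set $U$, $|U|\le\rho^2$. The event that $U$ is closed is independent of $\G[U]$, and it has probability $1-o(1)$ by (3.13). Hence
$$
\Pr\big(\G[U]=F,\ U\hbox{ is closed},\ \Omega\big)\ge(1-o(1))p^m-e^{-\rho\log^5n}\ge n^{-m}.
\eqno(3.15)
$$
Suppose that $\|\hat M_F^{-1}\|=O(\log\rho)$ on a circle lying in the disc of Lemma 4. On the event (3.15), the argument principle shows as above that $Z_\G$ has as many poles inside this circle as $\det\hat M_F$ has zeros. With $F$ from Lemma 3, this completes (i).

For (ii), let $v'$ be a point of the disc $|w-v|<\ve$ on the same half-axis as $v$. If $v'$ is real, put $k=\lceil\sqrt\rho/|v'|\rceil$. Take for $F$ the complete graph on $k+1$ vertices if $v'>0$, and the complete bipartite graph with parts of size $k$ if $v'<0$. The matrix $M_F(u)$ is normal. It has the eigenvalue $(1-u)(1-(k-1)u)$, in the bipartite case also $(1+u)(1+(k-1)u)$, and all its other eigenvalues are $1+o(1)$. So the preceding argument applies to a small circle around $v'/\sqrt\rho$, with $m=k(k+1)/2$ and $m=k^2$ respectively.

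If $v'$ is purely imaginary, put $k=\lceil\rho/|v'|^2\rceil$. The vertices $1$ and $2$ are non-adjacent and have the same neighbourhood, of size $k$, with probability
$$
\binom{n-2}kp^{2k}(1-p)^{2(n-2-k)+1}=n^{-(1+o(1))k}.
$$
The difference of their coordinate vectors is then a null vector of $M_\G(\pm i/\sqrt{k-1})$. Letting $|v'|\to|v|+\ve$ in the three cases completes (ii).

For (iii), take the complete graph associated with $v'\in(0,r)$ and the circle $|u|=r/\sqrt\rho$. Now $\det\hat M_F$ has two zeros inside the circle, and it remains to let $v'\to r$. $\Box$

\section{Applications to the graph theory Riemann Hypothesis}

Theorem 2(iii) shows how far the conjecture of \cite{K1} can be strengthened in the limit (1.3). The probability of an exceptional pole in the disc $|v|\le r$ is $n^{-(1+o(1))\rho/(2r^2)}$, and no better exponent is possible. This probability is summable in $n$ however slowly $\rho$ grows. Inside the disc, the almost sure absence of exceptional poles therefore does not need the condition $\rho\gg\log n$ of \cite{K2}. The cheapest failure, to leading order in the exponent, is a clique on about $\sqrt\rho/r$ vertices. It is already visible for real $v$, where the matrices of \cite{K1} are symmetric.

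Off the axes the hypothesis is more robust. Covering a compact set by finitely many discs, we obtain from (3.1) the following statement in the limit (1.3): for fixed $r<1$, $\ve>0$ and $K$, all poles with $|v|\le r$ lie within $\ve$ of the two axes, with probability at least $1-n^{-K\rho}$. On the other hand, every open subset of the unit disc contains a pole with probability at least $n^{-O(\rho\log^3\rho)}$.

Two points are left open. Theorem 1 and (3.1) determine the dependence on $v$ only up to absolute constants, and we have not shown that the ratio in (3.1) has a limit. Also, our proof of Lemma 4 needs $\ell\gg\log\log n$, so Theorem 2 does not cover the whole range $\rho=n^{o(1)}$.

\end{document}
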